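# Impulsive Releases from Many Small Sites: Capacity Determines the Effective Release in a Planar Competition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Impulsive models add every released individual to the population. In the field, releases take place at small sites, where crowding acts while the individuals disperse. We determine what such a release is worth in a two-species competition model with diffusion and local logistic crowding on a planar periodic habitat.

The main theorem concerns the equation $y_t=\Delta y-2y^2$. Take two sequences of bounded nonnegative data, with no uniform bound on height or mass. Their solutions are asymptotically equal if and only if the data are asymptotically equal in the sense of $\gamma$-convergence, a linear notion from capacity theory.

We then consider sequences of release networks with a bounded limiting capacity density $\kappa$. The attainable effective releases are exactly the functions $0\le u\le\kappa$, and the least number of individuals that produces $u$ is asymptotically $\int\kappa u/(\kappa-u)$. For constant $\kappa$, and far enough along the sequence, replacement is possible if $\kappa$ exceeds the threshold of the well-mixed model. If $\kappa$ is below that threshold, replacement is impossible for any number of individuals and any duration. Finally, we identify the limit of the minimal release problem for all but countably many horizons.

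## 1. Introduction

A resident population can be removed by repeatedly releasing a competitor, as is done with *Wolbachia*-infected mosquitoes. Rearing the competitor is expensive, so one wants to know how many individuals are needed. For well-mixed populations, this question has been studied through optimal control, monotonicity and seasonal timing [3, 4, 5].

Alves, Oliva and Schaerer [1] start from a competition model with an Allee effect [2] and observe that logistics confine releases to isolated dates. They impose the jump rule $S_2(k\tau^+)=S_2(k\tau)+u_k$ and ask for the least total release that brings the resident below its survival threshold. Some of their releases exceed the carrying capacity more than a hundredfold, so crowding among the released individuals is a leading effect.

Logistics also confine releases to isolated *places*, which makes crowding much stronger. The number $u_k$ in the jump rule should then be the part of the release that survives dispersal. Spatial release protocols, including protocols with many sites, have been analyzed mainly through scalar equations for the infection frequency [6, 7]. Here we keep both densities and compute the surviving part exactly in the limit.

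The difficulty is that quadratic absorption is critical in the plane. Brezis and Friedman [8] showed that data concentrating at a point leave no effect at positive times. Baras and Pierre [9] characterized the admissible measure data by capacity. Marcus and Véron [10] estimated maximal solutions by capacities, up to multiplicative constants. Gkikas and Véron [11] classified all positive solutions by a precise initial trace, following the elliptic theory of Dynkin, Kuznetsov, Mselati [12], Marcus and Véron. For elliptic equations, Marcus and Ponce [13] studied the "reduced limit" that replaces the weak limit of a sequence of data. To our knowledge, this literature does not identify the solution selected by an arbitrary sequence of initial data.

Our main contribution, Theorem 1, solves this problem on a two-dimensional torus. The nonlinear equation $y_t=\Delta y-2y^2$ distinguishes initial data $f$ exactly as the linear operator $-\Delta+f$ does. The relevant convergence is the $\gamma$-convergence of Dal Maso and Mosco [14]. This recovers a classification of all nonnegative solutions in this setting, and it also determines the topology of the solution space. The other results are a necessary and sufficient condition for the jump rule, an exact price for effective releases, and a sharp condition on the release sites.

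Several tools are borrowed. We metrize $\gamma$-convergence as in [15], and we test the equation with functions of heat extensions as in [10]. We use Struwe's localized Ladyzhenskaya inequality [18] and a Fisher information estimate of the type found in [19, 20]. The capacity density of a lattice of discs is the "strange term" of Cioranescu and Murat [16].

Section 2 formulates the model. Section 3 states the main theorem and derives the jump rule, the price formula and the replacement threshold. Section 4 treats the optimal control problem. Section 5 gives explicit formulas for a lattice of sites, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2. Model Formulation

Let $\Omega$ be a flat rectangular two-dimensional torus. The resident density $S_1$ and the released density $S_2$ satisfy

$$\partial_tS_i=d_i\Delta S_i+F_i(S_1,S_2),\qquad i=1,2,\quad t\ne k\tau, \tag{1}$$

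$$S_1(k\tau^+)=S_1(k\tau),\qquad S_2(k\tau^+)=S_2(k\tau)+u_k,\qquad k\ge0, \tag{2}$$

with the reaction terms of [1]:

$$F_1=S_1\Big[\Big(\psi_1-\frac{r_1}{K_1}(S_1+S_2)\Big)\Big(\frac{S_1}{K_0}-1\Big)-\delta_1\Big],\qquad F_2=r_2S_2\Big(1-\frac{S_1+S_2}{K_2}\Big).$$

Each release $u_k$ belongs to the set $L^\infty_+$ of bounded nonnegative functions on $\Omega$, and it uses $\int_\Omega u_k$ individuals. All parameters are positive. As in [1], we assume that $F_1(\cdot,0)$ has two positive zeros, the survival threshold $K_b$ and the carrying capacity $K_*$, and that

$$K_0<K_b<K_2<K_*.$$

A *programme* is a sequence $(u_k)$ applied to the initial state $(K_*,0)$. It achieves *replacement at time $T$* if

$$\max_\Omega S_1(\cdot,T)<K_b. \tag{3}$$

This is the terminal constraint of [1]. Releases that are constant in space give the *well-mixed model* of that paper.

**Remark 1.** Every constant in $[K_0,K_b)$ is a supersolution for $S_1$, whatever $S_2\geq 0$ is. Hence (3) persists at all later times.

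Suppose in addition that $K_0+K_2\le\psi_1K_1/r_1$, as for the parameters of [1], and that the releases stop. Comparison with $s'=F_1(s,0)$ gives $S_1\le K_0$ after a finite time, and eventually $S_2\le K_2+\varepsilon$. Then $F_1\le(\varepsilon r_1/K_1-\delta_1)S_1$, so $(S_1,S_2)\to(0,K_2)$.

From now on, we multiply time by $d_2$ and divide all densities by

$$\beta=2d_2K_2/r_2 .$$

Thus $d_2=1$ and $F_2=S_2(r_2-2S_1-2S_2)$. We return to the original units at the end of Section 5.

## 3. Model Dynamics Analysis

We first introduce a distance between releases. We then show that it governs an auxiliary equation for the released species, and transfer this fact to the full system.

### 3.1. Fundamental concepts

Integrals are over $\Omega$ unless indicated, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. For $f\in L^\infty_+$, put

$$E_f(a)=\int|\nabla a|^2+fa^2,\qquad I_f(a)=E_f(a)+\|a\|^2-2\int a,$$

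with value $+\infty$ if $a\notin H^1$. The minimizer $w_f$ of $I_f$ solves

$$-\Delta w_f+(1+f)w_f=1 .$$

It is of class $C^1$, decreases as $f$ increases, and satisfies

$$\frac1{1+\|f\|_\infty}\le w_f\le1,\qquad E_f(w_f)\le|\Omega|,\qquad I_f(a)-I_f(w_f)\ge\|a-w_f\|^2. \tag{4}$$

Let $\xi$ be Lipschitz. Testing the equation with $\xi^2w_f$ gives

$$E_f(\xi w_f)+\|\xi w_f\|^2=\int w_f^2|\nabla\xi|^2+\xi^2w_f . \tag{5}$$

Testing the equations for $w_f$ and $w_g$ with $\xi w_g$ and $\xi w_f$, and subtracting, gives

$$\int\xi(g-f)w_fw_g=\int(w_g\nabla w_f-w_f\nabla w_g)\cdot\nabla\xi+\xi(w_f-w_g). \tag{6}$$

**Definition 1** (after [14, 15]). The *$\gamma$-distance* on $L^\infty_+$ is $\gamma(f,g)=\|w_f-w_g\|$. We denote the completion of this metric space by $\mathcal M$.

The space $\mathcal M$ is compact by (4) and Rellich's theorem. It is the periodic counterpart of the space of capacitary measures in [14], although we do not need that description.

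Recall that $E_{f_n}$ *$\Gamma$-converges* to $E$ in $L^2$ if two conditions hold. First, $E(a)\le\liminf E_{f_n}(a_n)$ whenever $a_n\to a$. Second, each $a$ has a *recovery sequence* $a_n\to a$ with $E_{f_n}(a_n)\to E(a)$.

We use the following standard facts [17]. Every sequence $E_{f_n}$ has a $\Gamma$-convergent subsequence, and the limit $E$ is convex and lower semicontinuous. Along that subsequence, for each $p\in L^2$, the minima and minimizers of $E_{f_n}(a)+\|a\|^2-2\int pa$ converge to those obtained with $E$.

**Lemma 1.** *Let all functions below belong to $L^\infty_+$.*

1. *Suppose that $E_{f_n}$ and $E_{g_n}$ both $\Gamma$-converge. Their limits agree if and only if $\gamma(f_n,g_n)\to0$. In particular, $\gamma(f_n,f)\to0$ if and only if $E_{f_n}$ $\Gamma$-converges to $E_f$.*
2. *If $p_n\to p$ uniformly, then $\gamma(f_n,f)\to0$ if and only if $\gamma(f_n+p_n,f+p)\to0$.*
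3. *If $f_n\to f$ weakly-star in $L^\infty$, then $\gamma(f_n,f)\to0$.*
4. *We have $\gamma(f,g)\le\|f-g\|$. If $\lambda\geq1$ and $f/\lambda\le g\le\lambda f$, then $\gamma(f,g)\le(\lambda-1)|\Omega|^{1/2}$.*

The proof is in Appendix A.

### 3.2. Behavior of solutions after a release

Keeping only dispersal and crowding leads to the auxiliary equation

$$y_t=\Delta y-2y^2 . \tag{7}$$

Let $U_tf$ be its solution with datum $f\in L^\infty_+$. By comparison,

$$0\le U_tf\le\frac1{2t},\qquad|U_tf-U_tg|\le e^{t\Delta}|f-g|. \tag{8}$$

**Proposition 1.** *For data with $0\le S_1(0)\le K_*$ and $S_2(0)=f\in L^\infty_+$, system (1) has a unique bounded solution, smooth for $t>0$. With $c=\max(r_2,2K_*)$, it satisfies*

$$0\le S_1\le K_*,\qquad e^{-ct}U_tf\le S_2(t)\le e^{ct}U_tf . \tag{9}$$

*Proof.* Local existence and uniqueness are standard. The stated bounds are sub- and supersolutions, because $F_1(K_*,S_2)\le0$ and $|r_2-2S_1|\le c$. Also $S_2\le\max(\|f\|_\infty,K_2)$, so the solution is global. ∎

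Write $S\succeq S'$ if $S_1\ge S_1'$ and $S_2\le S_2'$ on $\Omega$. The system is not competitive where $S_1<K_0$, but the following comparison holds.

**Proposition 2.** *Let $S,S'$ be such solutions on $[0,T]$, with $S_1'\ge K_b$ throughout. If $S(0)\succeq S'(0)$, then $S(t)\succeq S'(t)$ on $[0,T]$. If moreover both are constant in space and $S_2(0)<S_2'(0)$, then both inequalities are strict for $t>0$.*

*Proof.* The differences $p=S_1-S_1'$ and $q=S_2'-S_2$ solve

$$p_t-d_1\Delta p=c_{11}p+\frac{r_1}{K_1}S_1'\Big(\frac{S_1'}{K_0}-1\Big)q,\qquad q_t-\Delta q=2S_2'p+c_{22}q,$$

with bounded $c_{11},c_{22}$. This linear system is cooperative, and the coefficient of $q$ in the first equation is positive. ∎

We now state the main theorem. No uniform bound of any kind is imposed on the data.

**Theorem 1.** *On the two-dimensional torus $\Omega$, the following statements hold.*

**(a)** *There is $C=C(\Omega)$ such that*

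$$\gamma(U_tf,f)\le C|\log t|^{-1/32}\qquad\text{for all }f\in L^\infty_+,\ 0<t\le\tfrac12.$$

**(b)** *For any sequences $f_n,g_n\in L^\infty_+$,*

$$\gamma(f_n,g_n)\to0\quad\Longleftrightarrow\quad\sup_\Omega|U_tf_n-U_tg_n|\to0\ \text{ for every }t>0 .$$

**(c)** *Every nonnegative classical solution $y$ of (7) on $\Omega\times(0,\infty)$ has a limit $\operatorname{tr}y=\lim_{t\downarrow0}y(t)$ in $\mathcal M$. The map $\operatorname{tr}$ is a homeomorphism from the set of these solutions, with locally uniform convergence, onto $\mathcal M$.*

We also need a weighted bound on the initial layer.

**Lemma 2.** *For all $f\in L^\infty_+$, $\ \int_0^1\!\int(U_tf)^2(e^{t\Delta}w_f)^2\le C(\Omega)$.*

Both results are proved in Appendix B.

### 3.3. Validity of the jump rule

**Theorem 2.** *Let $P_n\to P$ and $Q_n\to Q$ uniformly, where these functions are continuous, $0\le P_n\le K_*$ and $Q_n\ge0$. Let $u^n,u\in L^\infty_+$, and let $S^n,S$ solve (1) with data $(P_n,Q_n+u^n)$ and $(P,Q+u)$. Then $S^n\to S$ locally uniformly on $\Omega\times(0,\tau]$ if and only if $\gamma(u^n,u)\to0$.*

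*Proof.* Put $f_n=Q_n+u^n$ and $f=Q+u$. By Lemma 1(2), the condition is equivalent to $\gamma(f_n,f)\to0$.

Assume that it holds. By (8), (9) and interior estimates, every subsequence of $S^n$ has a further subsequence converging locally uniformly, for $t>0$, to a solution $\tilde S$. Theorem 1(b) gives

$$e^{-ct}U_tf\le\tilde S_2(t)\le e^{ct}U_tf.$$

Hence $\tilde S_2$ is bounded on $(0,\tau]$ and tends to $f$ in $L^2$ as $t\to0$.

It remains to show that the initial layer does not change $S_1$. Put $Z_n=S_1^n-e^{d_1t\Delta}P_n$ and $h_n=e^{t\Delta}w_{f_n}$. We have $|Z_n|\le K_*$ and $(\partial_t-d_1\Delta)Z_n^2\le C(1+S_2^n)$. For $t\le1$, it follows that

$$\int Z_n(t)^2h_n(t)\le C\int_0^t\!\!\int\big(|\Delta h_n|+(1+S_2^n)h_n\big)\le C\sqrt t .$$

The last step uses Lemma 2, (9) and $\int_0^1\|\Delta h_n\|^2\le\frac12\|\nabla w_{f_n}\|^2$.

Now $h_n(t)\to e^{t\Delta}w_f\ge(1+\|f\|_\infty)^{-1}$. Letting $n\to\infty$ and then $t\to0$ shows that $\tilde S_1(t)\to P$ in $L^2$. Uniqueness of bounded solutions gives $\tilde S=S$.

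Conversely, (9), Lemma 1(4) and Theorem 1(a) show that $\gamma(S_2^n(t),f_n)\to0$ as $t\to0$, uniformly in $n$. Likewise $\gamma(S_2(t),f)\to0$. If $S_2^n(t)\to S_2(t)$ uniformly for each $t\in(0,\tau]$, the triangle inequality gives $\gamma(f_n,f)\to0$. ∎

We call $u$ the *effective release* of the sequence $u^n$. By induction on $k$, Theorem 2 applies to any finite number of releases. The quantity to insert in the jump rule is therefore the $\gamma$-limit of the released densities, which can differ from their weak limit.

### 3.4. Release networks and the price of a release

Let $A_n\subset\Omega$ be measurable sets, representing the release sites. The admissible releases are

$$\mathcal U_n=\{u\in L^\infty_+:\ u=0\text{ outside }A_n\}.$$

Their size is unrestricted.

For a fixed set $A$, the functions $w_{\lambda1_A}$ decrease, as $\lambda\to\infty$, to a function $w^A\in H^1$ that vanishes a.e. on $A$. By minimality and weak lower semicontinuity,

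$$\lambda\int_Aw_{\lambda1_A}^2\le I_0(w^A)-I_0(w_{\lambda1_A})\le o(1).$$

**Definition 2.** The networks $A_n$ have *capacity density* $\kappa\in L^\infty_+$ if $w^{A_n}\to w_\kappa$ in $L^2$.

This condition involves only the geometry of the sites. When it holds and $\lambda_n\to\infty$ fast enough, the functions $g_n=\lambda_n1_{A_n}$ and $v_n=w_{g_n}$ satisfy

$$v_n\to w_\kappa\ \text{ in }L^2\text{ and weakly in }H^1,\qquad\int g_nv_n^2\to0 . \tag{10}$$

Given $u^n\in\mathcal U_n$, we may also require $g_n\ge u^n$. For $0\le u\le\kappa$, define

$$\mathcal C_\kappa(u)=\int\frac{\kappa u}{\kappa-u},$$

where the integrand is $0$ if $\kappa=0$ and $+\infty$ if $u=\kappa>0$.

**Theorem 3.** *Suppose that the networks $A_n$ have capacity density $\kappa\in L^\infty_+$.*

1. *Every sequence $u^n\in\mathcal U_n$ has a subsequence that $\gamma$-converges to a function $u$ with $0\le u\le\kappa$.*
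2. *If $u^n\in\mathcal U_n$ and $\gamma(u^n,u)\to0$, then $\liminf\int u^n\ge\mathcal C_\kappa(u)$.*
3. *For every $0\le u\le\kappa$, there are $u^n\in\mathcal U_n$ with $\gamma(u^n,u)\to0$ and $\int u^n\to\mathcal C_\kappa(u)$.*

*Proof.* Write $w_n=w_{u^n}$.

(1) Take $g_n\ge u^n$. Along a subsequence, $w_n\to w$ in $L^2$ and weakly in $H^1$, with $w\ge w_\kappa>0$. The distribution $\nu=1+\Delta w-w=\lim u^nw_n$ is a nonnegative measure. For smooth $\xi\ge0$, passing to the limit in (6) gives

$$0\le\int(w_\kappa\nabla w-w\nabla w_\kappa)\cdot\nabla\xi+\xi(w-w_\kappa)=\int\xi\kappa ww_\kappa-\int\xi w_\kappa\,d\nu .$$

Thus $\nu=uw\,dx$ with $0\le u\le\kappa$, and so $w=w_u$.

(2) Take $g_n\ge u^n$. We may assume that $\int u^n$ has a finite limit $m$. For smooth $\xi$, put $a_n=1+\xi v_n/w_\kappa$, which tends to $1+\xi$ in $L^2$. By (5) and (10),

$$\|\nabla a_n\|^2\le E_{g_n}(\xi v_n/w_\kappa)\to E_\kappa(\xi),\qquad\int u^na_n^2\to m .$$

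Lemma 1(1) gives $E_u(1+\xi)\le m+E_\kappa(\xi)$. The gradient terms cancel, leaving

$$m\ge\int u(1+\xi)^2-\kappa\xi^2 . \tag{11}$$

By approximation, (11) holds for bounded measurable $\xi$. Take $\xi=\min\{j,u/(\kappa-u)\}$ where $\kappa>0$, and $\xi=0$ elsewhere. As $j\to\infty$, the integrand increases to that of $\mathcal C_\kappa(u)$.

(3) First let $\xi\ge0$ be smooth, and set

$$u^n=\xi g_nv_n/w_\kappa\in\mathcal U_n .$$

The functions $g_nv_n=1+\Delta v_n-v_n$ converge to $\kappa w_\kappa$ against $C^1$ test functions. Hence $\int u^n\to\int\kappa\xi$.

Let $u$ be any subsequential $\gamma$-limit of $u^n$, and let $\zeta$ be smooth. Applying (6) with the test function $\zeta\xi/w_\kappa$, we obtain

$$\int\zeta u^nw_n-\int\frac{\zeta\xi}{w_\kappa}u^nw_nv_n\longrightarrow\int\zeta\xi(\kappa-u)w_u .$$

The first integral tends to $\int\zeta uw_u$. The second is $O(\int g_nv_n^2)$ and tends to zero. Therefore $u=\xi(\kappa-u)$. So the whole sequence $\gamma$-converges to $u=\kappa\xi/(1+\xi)$, and $\mathcal C_\kappa(u)=\int\kappa\xi$.

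For general $u$, truncate and mollify $u/(\kappa-u)$. This gives smooth $\xi_j\ge0$ with $\kappa\xi_j/(1+\xi_j)\to u$ in $L^2$ and $\int\kappa\xi_j\to\mathcal C_\kappa(u)$. Lemma 1(4) and a diagonal argument finish the proof. ∎

### 3.5. A sharp condition on the release network

Call a number $u\ge0$ *successful* if the well-mixed programme $u_k\equiv u$ achieves replacement at some time. Let $u_c(\tau)$ be the infimum of the successful numbers. By Proposition 2, every number below an unsuccessful one is unsuccessful. Hence all $u>u_c(\tau)$ are successful.

We have $u_c(\tau)>0$, because $(K_*,0)$ is linearly stable. To see that $u_c(\tau)<\infty$, suppose that $S_1\ge K_b$ on $[0,\tau]$. Then $\log(1-K_0/S_1)$ is bounded independently of $u$, and its derivative is at most $\psi_1-r_1S_2/K_1$. By (9), $S_2\ge e^{-ct}u/(1+2ut)$, whose integral over $[0,\tau]$ diverges as $u\to\infty$. This is a contradiction for large $u$.

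**Theorem 4.** *Suppose that the networks $A_n$ have a constant capacity density $\kappa$.*

1. *If $\kappa>u_c(\tau)$, there are $T$ and $M$ such that, for all large $n$, some programme in $\mathcal U_n$ achieves replacement at time $T$ with at most $M$ individuals.*
2. *If $\kappa<u_c(\tau)$, there is $n_0$ such that, for $n\ge n_0$, every programme in $\mathcal U_n$ satisfies $S_1(x,k\tau)\ge K_b$ for all $x$ and $k$. No such programme achieves replacement, whatever its size and duration.*

*Proof.* (1) Choose $u\in(u_c(\tau),\kappa)$ and a time $T$ at which it achieves replacement. At each date before $T$, use the release $u^n$ given by Theorem 3(3). Theorem 2 yields (3) for large $n$, and $\mathcal C_\kappa(u)<\infty$.

(2) Fix $\kappa'\in(\kappa,u_c(\tau))$. Let $X$ be the well-mixed solution with releases $\kappa'$, so that $X_1\ge K_b$ at all times. We claim that, for large $n$, every programme in $\mathcal U_n$ satisfies $S(k\tau)\succeq X(k\tau)$ for all $k$.

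The relation holds for $k=0$. If the claim is false, then for infinitely many $n$ there are a programme $(u^n_k)$, with solution $S^n$, and an index $k_n$ such that the relation holds at $k_n\tau$ and fails at $(k_n+1)\tau$.

By (8), (9) and interior estimates, all states just before a release lie in one compact subset of $C(\Omega)^2$. Using Theorem 3(1) as well, we may assume that

$$S^n(k_n\tau)\to(P,Q),\qquad X(k_n\tau)\to(p,q),\qquad\gamma(u^n_{k_n},u)\to0,$$

where $(P,Q)\succeq(p,q)$ and $u\le\kappa$.

Let $S,S'',S'$ solve (1) with the respective data $(P,Q+u)$, $(p,q+\kappa)$ and $(p,q+\kappa')$. Since $S'$ is a limit of pieces of $X$, we have $S_1'\ge K_b$ on $[0,\tau]$. Proposition 2 gives $S''\succeq S'$, with strict inequalities at $\tau$, and then $S\succeq S''$.

By Theorem 2, $S^n((k_n+1)\tau)\to S(\tau)$ uniformly, while $X((k_n+1)\tau)\to S'(\tau)$. The relation therefore holds at $(k_n+1)\tau$ for large $n$, a contradiction. The last assertion follows from Remark 1. ∎

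## 4. Impulsive Optimal Control Problem

Fix a horizon $T>0$, and let $N$ be the number of dates $k\tau<T$. On the network $A_n$, the problem of [1] becomes

$$J_n(T)=\inf\Big\{\sum_{k=0}^{N-1}\int u_k:\ u_k\in\mathcal U_n,\ \max_\Omega S_1(\cdot,T)<K_b\Big\}.$$

We compare it with a problem in which the sites no longer appear:

$$V(T)=\inf\Big\{\sum_{k=0}^{N-1}\int\frac{\kappa u_k}{\kappa-u_k}:\ 0\le u_k\le\kappa,\ \max_\Omega S_1(\cdot,T)\le K_b\Big\}.$$

In both problems the state solves (1)–(2), and $\inf\emptyset=+\infty$.

**Theorem 5.** *Suppose that the networks $A_n$ have capacity density $\kappa\in L^\infty_+$. Then $V$ is nonincreasing, its infimum is attained when finite, and*

$$V(T)\le\liminf_nJ_n(T)\le\limsup_nJ_n(T)\le V(T^-).$$

*In particular, $J_n(T)\to V(T)$ for all but countably many $T$.*

*Proof.* For the first inequality, take almost optimal programmes along a subsequence realizing the lower limit. By Theorem 3(1), we may assume that each of the $N$ releases $\gamma$-converges. The limit programme is feasible for $V(T)$ by Theorem 2, and Theorem 3(2) bounds its cost.

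For attainment, take a weak-star limit of a minimizing sequence. It is feasible by Lemma 1(3) and Theorem 2. Moreover $\mathcal C_\kappa$ is weak-star lower semicontinuous, since it is the supremum of the affine functionals in (11).

Finally, let $T'<T$, and extend by zero a programme that is feasible for $V(T')$. Some release is nonzero, so $S_2>0$ on $\Omega\times[T',T]$. There, $z=K_b-S_1$ satisfies

$$z_t-d_1\Delta z=c_0z-F_1(K_b,S_2),\qquad z(T')\ge0,$$

with $c_0$ bounded and $-F_1(K_b,S_2)>0$. Hence (3) holds at $T$, and $V(T)\le V(T')$. Since (3) is strict, Theorems 3(3) and 2 give $\limsup J_n(T)\le V(T')$. Now let $T'\uparrow T$. ∎

In [1], the cost is linear and the upper bound on each release reflects the available stock. With localized releases, the geometry imposes its own upper bound, and the cost becomes strictly convex.

## 5. Explicit Results for a Lattice of Sites

Let $\Omega$ be a square torus divided into square cells of side $s_n\to0$. Let $A_n$ be the union of the discs of radius $\varepsilon_n$ at the centers of the cells. Assume that

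$$\frac{2\pi}{s_n^2\log(s_n/\varepsilon_n)}\longrightarrow\kappa\in(0,\infty).$$

For $m>0$, let $u^n=m\,s_n^2(\pi\varepsilon_n^2)^{-1}1_{A_n}$. This release uses $m$ individuals per unit area.

**Corollary 1.** *These networks have capacity density $\kappa$. The effective release of $u^n$ is the constant $u$ given by*

$$\frac1u=\frac1m+\frac1\kappa .$$

*For large $n$, repeating $u^n$ with period $\tau$ achieves replacement if $1/m+1/\kappa<1/u_c(\tau)$, and never achieves it if $1/m+1/\kappa>1/u_c(\tau)$.*

*Proof.* Let $\Phi_n$ have mean zero and solve $-\Delta\Phi_n=u^n/m-1$. Rescale the Green function of the unit torus. On the cell centered at $0$, this gives

$$\Phi_n(x)=\frac{s_n^2}{2\pi}\log\frac{s_n}{\max(|x|,\varepsilon_n)}+O(s_n^2).$$

Thus $\Phi_n\to0$ in $L^2$, $\Phi_n\ge-Cs_n^2$, and $\Phi_n\to1/\kappa$ uniformly on $A_n$.

The function $z_n=1-u\Phi_n-(1+u)w_{u^n}$ satisfies

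$$(-\Delta+1+u^n)z_n=-u\Phi_n+u^n\Big(1-\frac um-u\Phi_n\Big).$$

The last bracket tends to zero uniformly on $A_n$, and $\int u^n=m|\Omega|$. Testing with $z_n$ gives $\|z_n\|\to0$. Hence $w_{u^n}\to1/(1+u)=w_u$.

We have $w^{A_n}\le w_{u^n}$ for every $m$, and $u\to\kappa$ as $m\to\infty$. For a lower bound, take $\kappa'>\kappa$. For large $n$, $1-\kappa'\Phi_n\le0$ on $A_n$, so

$$(-\Delta+1+\lambda1_{A_n})(1-\kappa'\Phi_n)\le1+\kappa'+Cs_n^2\qquad\text{for all }\lambda\ge0.$$

Therefore $w^{A_n}\ge(1-\kappa'\Phi_n)/(1+\kappa'+Cs_n^2)$. The two bounds give $w^{A_n}\to1/(1+\kappa)$ in $L^2$.

If $u>u_c(\tau)$, replacement follows from Theorem 2. If $u<u_c(\tau)$, the proof of Theorem 4(2) applies to this programme with $u$ in place of $\kappa$. ∎

In the original units, the effective contribution of one site saturates, to leading order, at

$$\frac{4\pi d_2K_2}{r_2\log(s/\varepsilon)}\quad\text{individuals per release.}$$

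As an illustration, take $r_2=0.14667$ per day and $K_2=300$ from [1], reading $K_2$ as a number per hectare. Take $d_2=830\ \mathrm{m}^2$ per day from [6], $s=100$ m and $\varepsilon=1$ m. The formula gives about $463$ individuals. The release sizes $873$ and $43\,760$ that appear in [1] would then be worth about $303$ and $458$. These figures evaluate a limit formula, and no error bound is claimed for them.

## 6. Final Remarks

In this planar model, a linear elliptic problem determines the limiting effect of a release. For networks with a bounded capacity density, that density fixes both the attainable effective releases and their price. When a constant capacity density lies below the well-mixed threshold, rearing more individuals does not help. One must change the sites or the release period.

The results have several limits. Crowding is assumed to act locally at every scale, so the model is not meant for sites smaller than the range of competition. The network results are asymptotic and come without a rate. Theorem 4 leaves the case $\kappa=u_c(\tau)$ undecided. The proof of Theorem 1 uses dimension two through logarithmic cutoffs and Ladyzhenskaya's inequality, and we make no claim in higher dimensions.

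## Appendix A. Proof of Lemma 1

(1) Call the two limits $E$ and $E'$. If they agree, convergence of minimizers gives $\gamma(f_n,g_n)\to0$.

Conversely, suppose that $w_{f_n}$ and $w_{g_n}$ have the same limit $w$. For $|p|\le1$, let $v_n$ solve $(-\Delta+1+f_n)v_n=p$. Then $|v_n|\le w_{f_n}$. Also, $v_n$ converges in $L^2$ and weakly in $H^1$ to the minimizer $v$ of $E(a)+\|a\|^2-2\int pa$, and the minimum is $-\int pv$. Arguing as for (6) and passing to the limit gives

$$\int(w\nabla v-v\nabla w)\cdot\nabla\xi+v\xi=\int pw\xi .$$

This holds for smooth $\xi$, and hence for all $\xi\in H^1$.

The analogous function $v'$ for $E'$ satisfies the same identity. Put $z=v-v'$ and $X=w\nabla z-z\nabla w$. Subtracting the identities and taking $\xi=z/(w+\varepsilon)$, we find

$$\int\frac{z^2}{w+\varepsilon}=-\int\frac{X\cdot(X+\varepsilon\nabla z)}{(w+\varepsilon)^2}\le\int\frac{\varepsilon^2|\nabla z|^2}{4(w+\varepsilon)^2}.$$

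Since $|z|\le2w$, we have $\nabla z=0$ a.e. on $\{w=0\}$. The right side therefore tends to zero as $\varepsilon\to0$, and $z=0$.

It follows that $E+\|\cdot\|^2$ and $E'+\|\cdot\|^2$ have the same Legendre transform on bounded functions, by homogeneity, and then on $L^2$, by continuity. Both functionals are convex and lower semicontinuous, so $E=E'$.

(2) If $a_n\to a$ in $L^2$, then $\int p_na_n^2\to\int pa^2$. Now apply (1).

(3) Pass to the limit in the equation for $w_{f_n}$.

(4) The function $v=w_g-w_f$ satisfies $E_g(v)+\|v\|^2=\int(f-g)w_fv$. This gives the first bound. For the second, use $|f-g|\le(\lambda-1)\sqrt{fg}$, the Cauchy–Schwarz inequality and (4). ∎

## Appendix B. Proofs of Theorem 1 and Lemma 2

By mollification, (8) and Lemma 1(4), it suffices to prove (a), (b) and Lemma 2 for smooth data. Throughout, $0<T\le1$, the norm of $L^p(\Omega\times(0,T))$ is $\|\cdot\|_{p,T}$, and

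$$L=\partial_t+\Delta.$$

We express $\int(U_Tf)b^2$ as the minimum of an action over test functions. Rapid oscillations of a test function at $t=0$ turn out to cost exactly their Dirichlet energy. This is how the form $E_f$ enters.

### B.1. Tools

Let $W$ be the space of functions $h$ with $h,h_t,D^2h\in L^2(\Omega\times(0,T))$. Smooth functions are dense in $W$. The space embeds continuously in $C([0,T];H^1)$, and compactly in $C([0,T];L^2)$ and $L^2(0,T;H^1)$. The map $h\mapsto\nabla h$ is continuous from $W$ to $L^4$.

Since $-\frac d{dt}\|\nabla h\|^2=2\int h_t\Delta h\le\frac12\int(Lh)^2$, we have

$$\|\nabla h(s)\|^2\le\|\nabla h(T)\|^2+\tfrac12\|Lh\|_{2,T}^2\qquad(0\le s\le T). \tag{12}$$

Equality holds at $s=0$ when $h_t=\Delta h$.

Put $e_r(v)=\sup_x\int_{B_r(x)}|\nabla v|^2$, and fix a small $r_0=r_0(\Omega)$. The localized Ladyzhenskaya inequality [18, Lemma 3.1] states that, for $r\le r_0$ and $v\in H^2$,

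$$\int|\nabla v|^4\le Ce_r(v)\int\big(|D^2v|^2+r^{-2}|\nabla v|^2\big). \tag{13}$$

If $h=e^{t\Delta}a$, then $e_r(h(t))\le e_r(a)$ by Jensen's inequality. Consequently,

$$\|\nabla h\|_{4,T}^4\le Ce_r(a)\big(\|\nabla a\|^2+r^{-2}\|\nabla h\|_{2,T}^2\big). \tag{14}$$

In (5), take a logarithmic cutoff equal to $1$ on $B_r(x)$ and to $0$ outside $B_{\sqrt r}(x)$. Uniformly in $f$ and $x$, this gives

$$\int_{B_r(x)}|\nabla w_f|^2+fw_f^2\le C/|\log r|\qquad(r\le r_0). \tag{15}$$

For $\varphi>0$, define

$$\mathcal N\varphi=\frac{L(\varphi^2)}{2\varphi}=L\varphi+\frac{|\nabla\varphi|^2}{\varphi}.$$

Let $y(t)=U_tf$, and let $\varphi>0$ be smooth. Then $\frac d{dt}\int y\varphi^2=\int2y\varphi\,\mathcal N\varphi-2y^2\varphi^2$. Completing the square yields

$$\int y(T)\varphi(T)^2+\tfrac12\|\mathcal N\varphi-2y\varphi\|_{2,T}^2=\int f\varphi(0)^2+\tfrac12\|\mathcal N\varphi\|_{2,T}^2 . \tag{16}$$

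We also need test functions of either sign. For $\eta>0$ and $s>0$, let

$$G(s)=s-\eta\arctan(s/\eta),\qquad H=G''+G'^2/G,$$

and let $G=H=0$ for $s\le0$. Then $G\in C^2$ and $H$ is continuous. For $s\ge0$,

$$0\le s-G(s)\le2\eta,\qquad0\le G'(s)\le1,\qquad0\le H(s)\le C/(s+\eta).$$

For fixed $s>0$, we have $G'(s)\to1$ and $H(s)\to1/s$ as $\eta\to0$.

Put $\mathcal N_\eta h=G'(h)Lh+H(h)|\nabla h|^2$, so that $L(G(h)^2)=2G(h)\mathcal N_\eta h$. The computation behind (16), followed by a density argument, gives

$$\int y(T)G(h(T))^2\le\int fh(0)^2+\tfrac12\|\mathcal N_\eta h\|_{2,T}^2\qquad(h\in W). \tag{17}$$

### B.2. The optimal test function

**Lemma 3.** *Let $y(t)=U_tf$ with $f$ smooth, and let $b$ be smooth with $0<b\le1$. Suppose that*

$$E_{y(T)}(b)\le\Lambda,\qquad\sup_x\int_{B_r(x)}|\nabla b|^2+y(T)b^2\le\frac{\Lambda}{|\log r|}\quad(r\le r_0).$$

*Let $\theta$ solve $L\theta=4y\theta$ with $\theta(T)=b^2$, and put $\varphi=\sqrt\theta$. Then $0<\varphi\le1$, $\mathcal N\varphi=2y\varphi$, and*

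$$\int y(T)b^2=\int f\varphi(0)^2+\tfrac12\|\mathcal N\varphi\|_{2,T}^2 . \tag{18}$$

*Moreover, there are $C=C(\Omega,\Lambda)$ and $\delta_0=\delta_0(\Omega)$ such that*

$$\sup_t\|\nabla\varphi\|+\|\varphi_t\|_{2,T}+\|D^2\varphi\|_{2,T}+\big\||\nabla\varphi|^2/\varphi\big\|_{2,T}+\|y\varphi\|_{2,T}\le C, \tag{19}$$

$$\int_0^\delta\!\!\int|\nabla\theta|^4\le C|\log\delta|^{-1/2}\qquad\big(0<\delta\le\min(T,\delta_0)\big). \tag{20}$$

*Proof.* The bounds on $\varphi$ follow from the maximum principle, and (18) follows from (16). In particular, $2\|y\varphi\|_{2,T}^2\le\Lambda$.

*Proof of (19).* Put $q=|\nabla\varphi|^2/\varphi$ and $M=D^2\varphi-\nabla\varphi\otimes\nabla\varphi/\varphi$. The identity $\int\operatorname{div}(q\nabla\varphi)=0$ reads

$$\int q^2=\int q\Delta\varphi+2D^2\varphi(\nabla\varphi,\nabla\varphi)/\varphi . \tag{21}$$

Together with $\|D^2\varphi\|=\|\Delta\varphi\|$, it gives $\|M\|^2=\int\Delta\varphi(\Delta\varphi+q)$. Written in terms of $M$, it gives

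$$2\|q\|^2=-\int\big(q\operatorname{tr}M+2M(\nabla\varphi,\nabla\varphi)/\varphi\big)\le4\|q\|\|M\| .$$

So $\|q\|\le2\|M\|$ and $\|D^2\varphi\|\le3\|M\|$. Since $\varphi_t=2y\varphi-\Delta\varphi-q$,

$$\frac d{dt}\|\nabla\varphi\|^2=2\|M\|^2-4\int y\varphi\Delta\varphi\ge\|M\|^2-36\|y\varphi\|^2 .$$

Integrating from $t$ to $T$ proves (19). Because $\varphi\le1$, it follows that $\|\nabla\varphi\|_{4,T}$, $\|D^2\theta\|_{2,T}$ and $\sup_t\|\nabla\theta\|$ are bounded as well.

*Proof of (20).* Fix $x_0$, and put $\ell=|\log\delta|$ and $\sigma=|x-x_0|^2+t$. Let $\zeta=\chi(\log\sigma/\log\delta)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ below $1/3$ and $\chi=1$ above $2/3$.

Thus $\zeta=1$ for $\sigma\le\delta^{2/3}$, and $\zeta=0$ for $\sigma\ge\delta^{1/3}$. In between, $|\nabla\zeta|\le C/(\ell\sqrt\sigma)$ and $|L\zeta|\le C/(\ell\sigma)$. In two space dimensions, these bounds give

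$$\|L\zeta\|_{2,T}+\|\nabla\zeta\|_{4,T}+\sup_t\|\nabla\zeta\|\le C\ell^{-1/2}.$$

We have $L(\theta\zeta)=4y\theta\zeta+\varphi R$, where $R=\varphi L\zeta+4\nabla\varphi\cdot\nabla\zeta$ satisfies $\|R\|_{2,T}\le C\ell^{-1/2}$. Therefore

$$\frac d{dt}\int y\theta\zeta=\int2y^2\theta\zeta+y\varphi R.$$

Integrating in time and using the hypothesis on $b$, we obtain

$$2\int_0^T\!\!\int y^2\theta\zeta\le\int y(T)b^2\zeta(T)+\|y\varphi\|_{2,T}\|R\|_{2,T}\le C\ell^{-1/2}.$$

It follows that $\|L(\theta\zeta)\|_{2,T}^2\le C\ell^{-1/2}$. The hypothesis on $b$ also gives $\|\nabla(\theta\zeta)(T)\|^2\le C/\ell$. By (12), $\|\nabla(\theta\zeta)(t)\|^2\le C\ell^{-1/2}$ for all $t$.

For small $\delta$, we have $\zeta=1$ on $B_{\sqrt\delta}(x_0)\times[0,\delta]$. Since $x_0$ is arbitrary, $e_{\sqrt\delta}(\theta(t))\le C\ell^{-1/2}$ for $t\le\delta$. Integrating (13), with $r=\sqrt\delta$, over $(0,\delta)$ proves (20). ∎

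*Proof of Lemma 2.* Let $h=e^{t\Delta}w_f$. Identity (21) holds for every smooth positive function, and it gives $\||\nabla h|^2/h\|\le4\|D^2h\|$. Hence $\|\mathcal Nh\|_{2,1}\le C\|\nabla w_f\|\le C$. Now (16) and (4) bound $\|\mathcal Nh-2yh\|_{2,1}$, and therefore $\|yh\|_{2,1}$. ∎

### B.3. Proof of Theorem 1(a)

Since $\gamma\le|\Omega|^{1/2}$, it suffices to treat small times $T$. Put

$$\ell=|\log T|,\qquad\eta=\ell^{-1/16},\qquad g=U_Tf.$$

We construct a competitor for $I_f$ from $w_g$, and one for $I_g$ from $w_f$.

*From $g$ to $f$.* By (4) and (15), Lemma 3 applies to $b=w_g$ with $\Lambda=\Lambda(\Omega)$. Let $v=(\theta+\eta^2)^{1/2}$. Then $\mathcal Nv=(\varphi/v)\mathcal N\varphi$, and (20) gives

$$\big\||\nabla v|^2/v\big\|_{2,T}\le\eta^{-3}\|\nabla\theta\|_{4,T}^2\le C\eta^{-3}\ell^{-1/4}=C\eta .$$

So $\|Lv\|_{2,T}^2\le\|\mathcal N\varphi\|_{2,T}^2+C\eta$. Put $a=v(0)-\eta$, which satisfies $0\le a\le\varphi(0)$. Note that $|\nabla v(T)|\le|\nabla b|$. By (12), (18) and the bound on $\varphi_t$,

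$$E_f(a)\le E_g(w_g)+C\eta,\qquad\|a-w_g\|\le C(\eta+\sqrt T)\le C\eta .$$

*From $f$ to $g$.* Let $h=e^{t\Delta}w_f$. Taking $r=\sqrt T$ in (14) and (15) gives $\|\nabla h\|_{4,T}^4\le C/\ell$. Hence

$$\|\mathcal N_\eta h\|_{2,T}\le\|Lh\|_{2,T}+C\eta^{-1}\ell^{-1/2}\le\|Lh\|_{2,T}+C\eta.$$

Put $a'=G(h(T))$. By (17) and the equality case of (12),

$$E_g(a')\le E_f(w_f)+C\eta,\qquad\|a'-w_f\|\le C\eta .$$

*Conclusion.* Combining these estimates with the minimality of $w_f$, we obtain

$$I_g(a')\le I_f(w_f)+C\eta\le I_f(a)+C\eta\le I_g(w_g)+C\eta .$$

By (4), $\|a'-w_g\|^2\le C\eta$. Therefore $\gamma(f,g)\le C\sqrt\eta=C\ell^{-1/32}$. ∎

### B.4. Proof of Theorem 1(b)

The implication from right to left follows from (a) and Lemma 1(4), since

$$\gamma(f_n,g_n)\le2C|\log t|^{-1/32}+\|U_tf_n-U_tg_n\| .$$

Now suppose that $\gamma(f_n,g_n)\to0$. By (8), it suffices to treat a fixed time $T\le1$. By interior estimates and Lemma 1(1), any subsequence has a further subsequence along which

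- $U_Tf_n\to Y$ and $U_Tg_n\to Z$ uniformly;
- $E_{f_n}$ and $E_{g_n}$ have a common $\Gamma$-limit $E$.

We prove that $\int Zb^2\le\int Yb^2$ for every smooth $b$ with $0<b\le1$. By symmetry, equality follows. These functions $b^2$ span $C^\infty(\Omega)$, so $Y=Z$, as required.

**Step 1: a lower bound for $\int Yb^2$.** Since $U_Tf_n\le1/(2T)$, Lemma 3 applies to $f_n$ and $b$ with $\Lambda$ independent of $n$. Let $\varphi_n$ and $\theta_n$ be the resulting functions.

By (19), along a subsequence $\varphi_n\rightharpoonup\varphi$ in $W$, and $\varphi_n$ and $\nabla\varphi_n$ converge a.e. We have $0\le\varphi\le1$ and $\varphi(T)=b$. By Fatou's lemma, $|\nabla\varphi|^2/\varphi$ is square integrable on $\{\varphi>0\}$. Set $\mathcal N\varphi=0$ on $\{\varphi=0\}$, and write $\theta=\varphi^2$ and $a=\varphi(0)$.

On $[\delta,T]$ we have $|L\theta_n|\le2/\delta$, so Duhamel's formula bounds $\nabla\theta_n$ uniformly there. Together with (20), this shows that

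$$\nabla\theta_n\to\nabla\theta\quad\text{strongly in }L^4(\Omega\times(0,T)).$$

Fix $\eta>0$, and let $v_n=(\theta_n+\eta^2)^{1/2}$ and $v=(\theta+\eta^2)^{1/2}$. Then $v_n\rightharpoonup v$ in $W$, and $|\nabla v_n|^2/v_n\to|\nabla v|^2/v$ in $L^2$. Thus

$$\mathcal Nv_n=\mathcal Nv+L(v_n-v)+o(1)\quad\text{in }L^2,\qquad L(v_n-v)\rightharpoonup0.$$

We have $|\mathcal N\varphi_n|\ge|\mathcal Nv_n|$. Apply (12) to $v_n-v$, which vanishes at $T$, and use $v_n(0)\rightharpoonup v(0)$ in $H^1$. This gives

$$\tfrac12\|\mathcal N\varphi_n\|_{2,T}^2\ge\tfrac12\|\mathcal Nv\|_{2,T}^2+\|\nabla v_n(0)\|^2-\|\nabla v(0)\|^2+o(1).$$

Insert this in (18). Since $0\le v_n-\eta\le\varphi_n$ and $\|\nabla v(0)\|\le\|\nabla a\|$, the $\Gamma$-convergence of $E_{f_n}$ yields

$$\int Yb^2\ge\tfrac12\|\mathcal Nv\|_{2,T}^2-\|\nabla a\|^2+E(v(0)-\eta).$$

On $\{\varphi>0\}$ we have $\mathcal Nv=(\varphi/v)\mathcal N\varphi$. Let $\eta\to0$. Monotone convergence and the lower semicontinuity of $E$ give

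$$\int Yb^2\ge\tfrac12\|\mathcal N\varphi\|_{2,T}^2-\|\nabla a\|^2+E(a). \tag{22}$$

In particular, $E(a)<\infty$.

**Step 2: recovery sequences do not concentrate.** Take $a_n\to a$ in $L^2$ with $E_{g_n}(a_n)\to E(a)$. After truncation, $0\le a_n\le1$. Also $a_n\rightharpoonup a$ in $H^1$. We claim that

$$\lim_{r\to0}\limsup_ne_r(a_n)=0 . \tag{23}$$

Otherwise, along a subsequence, there are $\varepsilon>0$, $x_n\to x_0$ and $r_n\to0$ with $\int_{B_{r_n}(x_n)}|\nabla a_n|^2\ge\varepsilon$.

Points have zero capacity in the plane. So there are Lipschitz functions $0\le\chi_j\le1$ that vanish near $x_0$ and tend to $1$ in $H^1$. For fixed $j$ and large $n$,

$$E_{g_n}(\chi_ja_n)\le E_{g_n}(a_n)-\varepsilon+2\|\nabla a_n\|\|\nabla\chi_j\|+\|\nabla\chi_j\|^2 .$$

Hence $E(\chi_ja)\le E(a)-\varepsilon+o(1)$ as $j\to\infty$. This contradicts the lower semicontinuity of $E$ and proves (23).

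**Step 3: an upper bound for $\int Zb^2$.** Let $z_n=e^{t\Delta}(a_n-a)$. Then $z_n\rightharpoonup0$ in $W$, and $\|\nabla z_n\|_{2,T}^2\le\frac12\|a_n-a\|^2\to0$. In (14), let $n\to\infty$ and then $r\to0$. By (23), we obtain $\nabla z_n\to0$ in $L^4$.

The function $h_n=\varphi+z_n$ satisfies $h_n(0)=a_n$ and $h_n(T)\to b$ in $L^2$. For fixed $\eta$, the functions $G'$ and $H$ are bounded and continuous. Therefore

$$\mathcal N_\eta h_n=\mathcal N_\eta\varphi+G'(h_n)Lz_n+o(1)\quad\text{in }L^2,\qquad G'(h_n)Lz_n\rightharpoonup0 .$$

Since $0\le G'\le1$, the equality case of (12) gives

$$\tfrac12\|G'(h_n)Lz_n\|_{2,T}^2\le\|\nabla(a_n-a)\|^2=\|\nabla a_n\|^2-\|\nabla a\|^2+o(1).$$

Apply (17) with datum $g_n$ and test function $h_n$, and let $n\to\infty$:

$$\int ZG(b)^2\le\tfrac12\|\mathcal N_\eta\varphi\|_{2,T}^2-\|\nabla a\|^2+E(a).$$

The function $\mathcal N_\eta\varphi$ vanishes on $\{\varphi=0\}$. Elsewhere it is dominated by $|L\varphi|+C|\nabla\varphi|^2/\varphi\in L^2$ and tends to $\mathcal N\varphi$ as $\eta\to0$. In this limit, the right side becomes that of (22). Hence $\int Zb^2\le\int Yb^2$. ∎

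### B.5. Proof of Theorem 1(c)

Every nonnegative solution satisfies $y(t)=U_{t-s}y(s)$ for $0<s<t$. Thus $y\le1/(2t)$, and the set of solutions is compact by interior estimates.

By (a), $y(t)$ is Cauchy in $\mathcal M$ as $t\to0$, and $\gamma(y(t),\operatorname{tr}y)\le C|\log t|^{-1/32}$. So $\operatorname{tr}$ is the uniform limit of the continuous maps $y\mapsto y(t)$, and it is continuous. Its range is compact and contains $L^\infty_+$, so it is onto.

If $\operatorname{tr}y=\operatorname{tr}z$, apply (b) to $f_n=y(1/n)$ and $g_n=z(1/n)$. This gives $y=z$. A continuous bijection between compact metric spaces is a homeomorphism. ∎
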